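\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{On variational problems related to convex sets of given minimal width: a counterexample to Heil's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{small}{\bf Abstract.}
P\'al's problem asks for the least volume of a convex body in $\R^3$ of minimal width one. In 1978 Heil constructed a body with the symmetries of the regular tetrahedron, which was conjectured to be the solution. It is proved that Heil's body is not even a local minimizer. The problem is then solved among the bodies having all the symmetries of the regular tetrahedron: the minimizer is unique up to isometries, and it is given by an ordinary differential system. Its shape is suggested by the same problem on the sphere $S^3$, for sets which almost contain their dual. There, with no symmetry assumption, the least volume is found to first order as the width increases to $\pi/2$. In $\R^3$ the problem without symmetry remains open.
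\end{small}

\section{Introduction}

Let $\mathcal K$ be the family of the convex bodies in $\R^3$ whose width is at least one in every direction. P\'al's problem is to find
\begin{equation}\label{P}
\min\{\vol K:\ K\in\mathcal K\}.
\end{equation}
In the plane the minimizer is the equilateral triangle \cite{Pal}. In $\R^3$ the problem was solved for bodies of revolution in \cite{CCG}.

The conjectured solution of \eqref{P} is due to Heil \cite{Heil}. Take a regular tetrahedron of minimal width one. Replace each edge by a short arc of radius one, tangent to the edge at its midpoint and centered at the midpoint of the opposite edge. On each altitude take the point at distance one from the base. Heil's body $K_0$ is the convex hull of the six arcs and the four points, and $\vol K_0=0.29845\ldots$ Numerical evidence for the conjecture was given in \cite{Oudet}.

The problem has a spherical version. For $0<w\le\pi/2$ let $\mathcal C_w$ be the family of the compact convex subsets of a hemisphere of $S^3$ (\emph{sectors}) with minimal width at least $w$, and let
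\begin{equation}\label{m}
m(w)=\inf\{\vol S:\ S\in\mathcal C_w\}.
\end{equation}
On $S^2$ the minimizers are equilateral triangles \cite{BB}. The sectors of minimal width at least $\pi/2$ are those which contain their dual. This is the class that Longinetti, Manselli and Venturi \cite{LMV} met in the study of steepest descent curves; they proved that on $S^2$ its first moment functional is minimized by the orthant. In the present work \eqref{m} is linearized at the orthant. The linear problem can be solved exactly, and its solution shows how Heil's body has to be changed.

In \S\ref{sectors} and \S\ref{linear} it is proved, with no symmetry assumption, that
$$
m(w)=\frac{\pi^2}{8}-\kappa\cos w+o(\cos w)\qquad\text{as } w\nearrow\pi/2,
$$
with an explicit constant $\kappa\approx2.44$ (Theorem \ref{sphere}).

The main results are in \S\ref{euclid}, which depends on \S\ref{pre} only. Bodies $K_b\in\mathcal K$ are constructed, converging to $K_0$ as $b\searrow0$, such that
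$$
\vol K_b<\vol K_0\qquad\text{for all small } b>0 .
$$
Thus Heil's conjecture is false (Theorem \ref{false}). One body $K_*$ of this family is, up to isometries, the only minimizer among the bodies of $\mathcal K$ having all the symmetries of a regular tetrahedron (Theorem \ref{main}).

The reason for the failure is the following. In Heil's body, every chord between two opposite arcs which realizes the minimal width ends at the midpoint of one of them. So the arcs can be lowered if the midpoints are raised, and this removes more volume than it adds. In $K_*$ most points of a curved edge are paired with points of the opposite edge by a decreasing map.

\section{Preliminaries and definitions}\label{pre}

The support function of a convex body $K\subset\R^3$ is denoted by $H_K$. Thus $K\in\mathcal K$ if and only if $H_K(u)+H_K(-u)\ge|u|$ for all $u$.

A sector is a set $S=C\cap S^3$, where $C\neq\R^4$ is a closed convex cone. Its dual is $S^*=C^*\cap S^3$, where $C^*=\{u:\langle u,x\rangle\ge0\ \ \forall x\in C\}$. The minimal width of $S$ is the least angle of a lune containing it. Therefore
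\begin{equation}\label{Cw}
S\in\mathcal C_w\iff \langle u,v\rangle\ge-|u||v|\cos w\quad\text{for all } u,v\in C^* .
\end{equation}
In this case every $u\in S^*$ has distance at most $\cos w$ from $C$, because that distance is the maximum of $-\langle u,v\rangle$ over $v\in C^*$, $|v|\le1$. An \emph{orthant} is a rotated copy of $\R^4_+\cap S^3$; its volume is $\pi^2/8$.

\begin{definition}
Let $s_1\ge0$. A \emph{pairing} is a decreasing $C^1$ involution $\psi$ of $[0,s_1]$, extended by $\psi=0$ on $[s_1,\infty)$.
\end{definition}

The next lemma is the classical optimality of decreasing couplings in one dimensional mass transport, see \cite{Villani}.

\begin{lemma}\label{pair}
Let $\psi$ be a pairing with fixed point $b$, and let $l\ge s_1$. Let $U\subset[0,l]^2$ be a convex set, symmetric in the two variables, containing the origin and the graph of $\psi$ on $[0,l]$. Let $c$ be a smooth symmetric function on $U$ with $c_{st}\le0$. Define $z$ on $[0,l]$ by
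$$
z'(s)=c_s(s,\psi(s)),\qquad z(b)=c(b,b)/2 .
$$
Then $z(s)+z(t)\ge c(s,t)$ on $U$, with equality for $s=\psi(t)$.
\end{lemma}

\begin{proof}
The function $z(t)+z(\psi(t))-c(t,\psi(t))$ vanishes at $b$ and has zero derivative for $t\ne s_1$. This gives the equality. For fixed $t$, the derivative of $z(s)-c(s,t)$ is $c_s(s,\psi(s))-c_s(s,t)$. It is nonpositive for $s<\psi(t)$, where $\psi(s)\ge t$, and nonnegative for $s>\psi(t)$, where $\psi(s)\le t$.
\end{proof}

\section{A variational problem on sectors}\label{sectors}

First the case $w=\pi/2$ is needed. For sets of constant width the following statement is the case $d=4$ of \cite[Conjecture 1.6]{Bezdek}; see also \cite{HPS}. Here it serves only to localize the minimizers.

\begin{proposition}\label{orthant}
If $S\in\mathcal C_{\pi/2}$, then $\vol S\ge\pi^2/8$, with equality only for orthants.
\end{proposition}

\begin{proof}
By \eqref{Cw}, $S$ has interior points. Let $V$ be its volume and $A$ its surface area. By Crofton's formula a random great circle meets $S$ with probability $A/4\pi$. If a $2$-plane $L$ misses $S$, then by separation $L^\perp$ meets $S^*\subset S$. So this probability is at least $1/2$, and $A\ge2\pi$.

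Consider the billiard in $S$. For an inward unit vector $v$ at a regular boundary point, let $c$ be the cosine of its angle with the inner normal $\nu\in S^*$. The billiard map preserves the measure $c\,dA\,dv$. By Santal\'o's formula \cite{Santalo}, its suspension is the billiard flow with the Liouville measure, of total mass $4\pi V$. By recurrence, almost every orbit $x(t)$ has finitely many impacts in bounded time.

Let $t_j$ be the impact times in $(0,\pi)$. On this interval $x''+x=\sum2c_j\nu_j\delta_{t_j}$. Integration against $\sin t$ gives
$$
x(0)+x(\pi)=\sum_j 2c_j\sin t_j\,\nu_j .
$$
Since $\langle\nu_j,\nu_k\rangle\ge0$, it follows that $\sum c_j^2\sin^2t_j\le1$. The mean value of this sum is
$$
\frac1{4\pi V}\int_0^\pi\sin^2t\,dt\int c^3\,dA\,dv=\frac{\pi A}{16V}.
$$
Thus $V\ge\pi A/16\ge\pi^2/8$.

If equality holds, the normals at the ends of almost every chord shorter than $\pi$ are orthogonal. The measure on chords has positive density with respect to $dA\otimes dA$ on the pairs joined through the interior of $S$. Two regular points joined along the boundary have the same normal. So for almost every pair of boundary points the normals are equal or orthogonal. Hence $S$ is the intersection of at most four mutually orthogonal hemispheres, and its volume shows that they are four.
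\end{proof}

Let $\Delta=\{y\in\R^3_+:y_1+y_2+y_3=1\}$. For $0\le t\le1$ let
$$
e(t)=\Big(\frac{1+t}2,\frac{1-t}2,0\Big),\qquad r(t)=|e(t)|=\sqrt{\frac{1+t^2}2}.
$$

\begin{definition}
A function $h:\R^3_+\to\R$ is \emph{admissible} if it is concave, $1$-homogeneous, symmetric in its variables, and $\eta(t)=h(e(t))$ satisfies
\begin{equation}\label{adm}
\eta(s)+\eta(t)\ge-r(s)r(t),\qquad h(y)+\eta(1)\ge-|y|
\end{equation}
for $s,t\in[0,1]$ and $y\in\Delta$. With $\sigma$ the area measure on $S^2$, let
$$
\Lambda(h)=\int_{S^2\cap\R^3_+}h\,d\sigma .
$$
\end{definition}

The next theorem linearizes \eqref{m}. A first order analysis at the simplex was used, for the volume product, in \cite{KR}.

\begin{theorem}\label{blow}
As $w\nearrow\pi/2$, the quotient $(m(w)-\pi^2/8)/\cos w$ has lower limit at least $4\inf\Lambda$, the infimum being taken over the admissible functions. Its upper limit is at most $4\Lambda(h)$ for every Lipschitz admissible $h$.
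\end{theorem}

\begin{proof}
For $x\in\R^4$ let $x^i$ be its projection on $e_i^\perp\cong\R^3$.

\emph{The lower limit.} Let $\ep_k=\cos w_k\to0$ realize it. Choose $S_k=C_k\cap S^3\in\mathcal C_{w_k}$ with volume at most $\min\{\pi^2/8,\,m(w_k)+\ep_k^2\}$. Let $\delta_k$ be the Hausdorff distance from $S_k$ to the nearest orthant, which can be assumed to be the positive one. By compactness and Proposition \ref{orthant}, $\delta_k\to0$. Let $\tau_k=\delta_k+\ep_k$ and
$$
h_{i,k}(y)=\tau_k^{-1}\max\{-x_i:\ x\in C_k,\ x^i=y\}.
$$
These functions are concave and $1$-homogeneous. On each compact subset of the open octant of $e_i^\perp$ they are eventually defined and satisfy $|h_{i,k}(y)|\le M|y|$, with $M$ an absolute constant. Along a subsequence they converge locally uniformly to concave functions $h_i$, and $\ep_k/\tau_k\to\lambda\in[0,1]$.

The part of the symmetric difference of $S_k$ and the orthant lying within a fixed distance $\rho$ of the edges has volume $O(\rho\tau_k)$. Letting $\rho\to0$ after $k\to\infty$ gives
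\begin{equation}\label{exp}
\frac{\vol S_k-\pi^2/8}{\tau_k}\to\sum_{i=1}^4\Lambda(h_i).
\end{equation}

Let $\Gamma_i$ be the set of the gradients of $h_i$ at its points of differentiability. The formula $h_i(y)=\inf_{g\in\Gamma_i}\langle g,y\rangle$ extends $h_i$ to a finite concave function on the closed octant. Each $g_i\in\Gamma_i$ is a limit of supergradients $g_{i,k}$ of $h_{i,k}$ \cite[Theorem 24.5]{Rock}, and $u_{i,k}=e_i+\tau_kg_{i,k}\in C_k^*$. Let $x,y\in\R^4_+$ have disjoint supports. Apply \eqref{Cw} to $\sum x_iu_{i,k}$ and $\sum y_ju_{j,k}$, divide by $\tau_k$, pass to the limit and take the infimum over the $g_i$. The result is
\begin{equation}\label{lin}
\sum_i x_ih_i(y^i)+\sum_j y_jh_j(x^j)\ge-\lambda|x||y|.
\end{equation}

Suppose that $\lambda=0$. Then $h_i(e_j)+h_j(e_i)\ge0$, and $h_i(y)\ge\sum_{j\ne i}y_jh_i(e_j)$ by concavity. Since the limit in \eqref{exp} is nonpositive, the $h_i$ are linear and their coefficients form an antisymmetric matrix. So the $u_{i,k}$ are within $o(\tau_k)$ of an orthonormal basis. The cone $C_k$ lies in the half spaces $\langle u_{i,k},\cdot\rangle\ge0$, and it contains points within $O(\ep_k)=o(\tau_k)$ of each $u_{i,k}$. Hence $\delta_k=o(\tau_k)$, which contradicts $\delta_k/\tau_k\to1$.

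Thus $\lambda>0$. The conditions \eqref{lin} are linear and invariant under permutations of the coordinates. The average of $(h_1,\dots,h_4)/\lambda$ over these permutations is $(h,h,h,h)$ with $h$ symmetric. For $h$, \eqref{lin} with supports of sizes $(2,2)$ and $(1,3)$ is \eqref{adm}. By \eqref{exp} the lower limit is $4\Lambda(h)$.

\emph{The upper limit.} Write $h=\min_{g\in\Gamma}\langle g,\cdot\rangle$, with $\Gamma$ compact and convex. Let $C_\ep^*$ be the convex cone generated by the sets $e_i+\ep\Gamma$, where $\Gamma$ is placed in $e_i^\perp$, and let $C_\ep$ be its dual. As in \eqref{exp}, the sector of $C_\ep$ has volume $\pi^2/8+4\ep\Lambda(h)+o(\ep)$.

Up to positive factors, two nonzero vectors of $C^*_\ep$ have the form $u=x+\ep\sum x_ig_i$ and $v=y+\ep\sum y_ig_i'$, with $x,y$ unit vectors of $\R^4_+$. Then
$$
\langle u,v\rangle\ge\langle x,y\rangle+\ep\sum_i\big(x_ih(y^i)+y_ih(x^i)\big)-O(\ep^2).
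$$
The sum is continuous in $(x,y)$, and by \eqref{adm} it is at least $-1$ where $\langle x,y\rangle=0$. By compactness $\langle u,v\rangle\ge-\ep(1+o(1))|u||v|$ uniformly. The claim follows from \eqref{Cw}.
\end{proof}

\section{The minimum of the functional $\Lambda$}\label{linear}

By central projection $\Lambda(h)=\int_\Delta h\,d\mu$, where $d\mu=|y|^{-4}dy_1dy_2$. On $\Delta$ let $\tau(y)=2\max y_j-1$. The set $T=\{\tau\le0\}$ is the triangle spanned by the midpoints of the sides. Let
$$
F(t)=\mu\{\tau>t\},\qquad f=-F',\qquad t_2=3-2\sqrt2,
$$
$$
W=\int_\Delta\frac{(\tau-t_2)^+}{1-t_2}\,d\mu,\qquad B=\int_T(-3\tau)\,d\mu .
$$
A convex spherical polygon with sides of lengths $\ell_j$ and inner normals $n_j$ satisfies $\int y\,d\sigma=\frac12\sum\ell_jn_j$. For $0\le t\le1$ and $k=(1-t)/(1+t)$ this gives
$$
F(t)=3\arctan k-\frac{3(2-k)}{2\sqrt{2+k^2}}\arccos\frac1{1+k^2}.
$$
In particular $F(0)=1.449\ldots$ and $F(t_2)=0.814\ldots$ In the same way
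\begin{gather*}
\mu(T)=\frac{\pi}{2\sqrt3}=0.906\ldots,\qquad
B=\frac{3\sqrt3\,\pi}2-9\sqrt2\arctan\frac1{\sqrt2}=0.328\ldots,\\
W=\frac{1}{1-t_2}\Big(\frac3{\sqrt5}\arccos\frac23-(1+t_2)F(t_2)\Big)=0.209\ldots
\end{gather*}
So there is a unique $t_1\in(0,t_2)$ with $F(t_1)=\mu(T)$. Let $\psi$ be the pairing of $[0,t_1]$ which preserves $f\,dt$, that is, $F(t)+F(\psi(t))=F(0)+F(t_1)$. Let
\begin{equation}\label{kappa}
\frac\kappa4=\frac W{\sqrt3}+\big(F(t_2)-W\big)r(0)r(t_2)+r(0)\int_{t_1}^{t_2}rf\,dt+\frac12\int_0^{t_1}r\,(r\circ\psi)f\,dt .
\end{equation}

\begin{theorem}\label{sphere}
The minimum of $\Lambda$ on the admissible functions is $-\kappa/4$, and it is attained by a Lipschitz function. Hence
$$
m(w)=\frac{\pi^2}8-\kappa\cos w+o(\cos w)\qquad\text{as } w\nearrow\pi/2 .
$$
\end{theorem}

\begin{proof}
Let $h$ be admissible and let $o$ be the center of $\Delta$. By concavity and symmetry, $h(o)\ge\eta(0)$ and
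$$
h\ge\eta(0)-3\tau\,(h(o)-\eta(0))\ \text{ on } T,\qquad h\ge\eta\circ\tau\ \text{ outside } T.
$$
On $[t_2,1]$ the function $\eta$ lies above its chord. Since $B>W$,
$$
\Lambda(h)\ge(\mu(T)-W)\eta(0)+W\big(h(o)+\eta(1)\big)+(F(t_2)-W)\eta(t_2)+\int_0^{t_2}\eta f\,dt .
$$
Since $\mu(T)=F(t_2)+\int_{t_1}^{t_2}f\,dt$, the right hand side equals
\begin{multline*}
W\big(h(o)+\eta(1)\big)+(F(t_2)-W)\big(\eta(0)+\eta(t_2)\big)\\
+\int_{t_1}^{t_2}(\eta(0)+\eta)f\,dt+\frac12\int_0^{t_1}(\eta+\eta\circ\psi)f\,dt .
\end{multline*}
By \eqref{adm} this is at least $-\kappa/4$.

Now let $\bar\eta$ be given by Lemma \ref{pair} with $c(s,t)=-r(s)r(t)$, so that $\bar\eta'=-r'\,(r\circ\psi)$. On $\{0\le\tau\le t_2\}$ one has $3/8\le|y|^2\le0.52$. Hence the ratio of two values of $f$ on $[0,t_2]$ is less than $3$, and $|\psi'|<3$. On $(0,t_2]$ also $r''/r'>5$ and $r'/r<1/5$. So $r'\,(r\circ\psi)$ increases, and $\bar\eta$ is concave and decreasing on $[0,1]$. For $t\ge t_1$,
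$$
\bar\eta(t)=-\bar\eta(0)-\tfrac12\sqrt{1+t^2}.
$$
Let $\eta\ge\bar\eta$ coincide with $\bar\eta$ on $[0,t_2]$, and with its tangent at $t_2$ on $[t_2,1]$. Since $1+t_2^2=6t_2$, one finds $\eta(0)+\eta(1)=-1/\sqrt3$.

The function $h=\eta\circ\tau^+$ on $\Delta$, extended by homogeneity, is concave, symmetric and Lipschitz. The first condition in \eqref{adm} holds by Lemma \ref{pair}. The second one reads $\eta(\tau^+)-\eta(0)+|y|\ge1/\sqrt3$. It is clear on $T$. For $\tau>0$ it follows from $|\eta'|<0.09$ and
$$
|y|\ge\sqrt{(3+2\tau+3\tau^2)/8}\ge0.6+0.2\,\tau .
$$
So $h$ is admissible, and for it each step of the lower bound is an equality. Theorem \ref{blow} gives the expansion of $m$.
\end{proof}

\begin{rem}
The analogue of Heil's construction is the trivial pairing $\psi\equiv0$. It gives a value of $\Lambda$ which exceeds the minimum by
$\frac12\int_0^{t_1}(r-r(0))(r\circ\psi-r(0))f\,dt>0$.
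\end{rem}

\section{Variational problems for convex bodies in $\R^3$}\label{euclid}

Let $G$ be the group of the maps of $\R^3$ which permute the coordinates and change an even number of signs. It is the full symmetry group of a regular tetrahedron. The four images of $\R^3_+$ under $G$ will be called \emph{even} octants, and the other four \emph{odd}.

\begin{definition}
A \emph{profile} is a concave nonincreasing $C^1$ function $z$ on an interval $[0,\nu]$, with $z(\nu)=\nu$ and $z'>-2$. Let $K(z)$ be the convex hull of the $G$-orbits of the points $(s,s,z(s))$, $0\le s\le\nu$.
\end{definition}

\begin{lemma}\label{volume}
For every profile, $\displaystyle\vol K(z)=\frac23z(0)^3+6\int_0^\nu(z(s)-s)^2ds$.
\end{lemma}

\begin{proof}
Let $L(x)=\max_{g\in G}\langle gx,(1,1,1)\rangle$. Define $Q$ on $[0,3\nu]$ by $Q=z(0)$ on $[0,z(0)]$ and $Q(z(s)+2s)=z(s)$. Then $Q$ is concave and nonincreasing. So the set
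$$
E=\{x:\ L(x)\le3\nu,\ L(-x)\le Q(L(x))\}
$$
is convex and $G$-invariant. It contains the points $(s,s,z(s))$, hence $K(z)$.

In an odd octant $L(-x)=\sum|x_i|$. There $E$ lies in the octahedron $\sum|x_i|\le z(0)$, which is contained in $K(z)$. The odd octants thus contribute $\frac23z(0)^3$.

In $\R^3_+$ let $s=\min x_i$. Then $L(x)=\sum x_i$ and $L(-x)=\sum x_i-2s$. So $x\in E$ if and only if $s\le\nu$ and $\sum(x_i-s)\le z(s)-s$. For each $s$ this describes three right triangles with legs $z(s)-s$, parallel to the coordinate planes and with vertices in $K(z)$. The four even octants thus contribute the integral.
\end{proof}

Let us now construct the profiles. Let
$$
R(s,t)=\sqrt{1-2s^2-2t^2},
$$
so that $R_{st}\le0$. The points $(s,s,z(s))$ and $(t,-t,-z(t))$ are at distance one when $z(s)+z(t)=R(s,t)$. For $0\le b\le0.065$ solve, backwards from $s=b$ to $s=0$, the system
\begin{equation}\label{ode}
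\bar z'=-\frac{2s}{R(s,\psi)},\qquad
\psi'=-\frac{\bar z-s}{R(s,\psi)-\bar z-\psi},\qquad
\bar z(b)=\frac{R(b,b)}2,\quad\psi(b)=b .
\end{equation}
As long as $\psi\le0.2$, one has $R\ge0.954$ and $0.49\le\bar z\le0.505$. Hence $0<-\psi'\le2.03$ and $\psi\le3.03\,b<0.2$. So the solution exists on $[0,b]$ and depends continuously on $b$.

Let $s_1=\psi(0)$ and $z_0=\bar z(0)$. Extend $\psi$ to a pairing by using its inverse on $[b,s_1]$. Extend $\bar z$ to $[0,1/\sqrt3]$ as in Lemma \ref{pair}, with $c=R$. Then
\begin{equation}\label{rad}
\bar z(s)+\bar z(t)\ge R(s,t)\quad\text{when } 2s^2+2t^2<1,\ \text{ with equality for } s=\psi(t).
\end{equation}
In particular $\bar z(s)=R(s,0)-z_0$ for $s\ge s_1$. Let $y(s)=\bar z(s)-s$; it is decreasing, and positive on $[0,0.2]$. The following properties hold.
\begin{enumerate}
\item[(i)] The second equation in \eqref{ode} reads $\psi'=-y/(y\circ\psi)$. So $\psi$ preserves the measure $y\,ds$ on $[0,s_1]$. Moreover $-\psi'\ge1$ on $[0,b]$, hence $s_1\ge2b$.
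\item[(ii)] $\bar z$ is concave. Indeed the logarithmic derivative of $s/R(s,\psi(s))$ is $1/s+2(s+\psi\psi')/R^2$, which is positive by the bounds above.
\item[(iii)] If $b>0$ then $z_0>1/2$. Indeed $\bar z(s)+z_0-R(s,0)$ decreases strictly on $[0,s_1]$ and vanishes at $s_1$. If $b=0$ then $z_0=1/2$.
\end{enumerate}

Let $\nu=(\sqrt3-z_0)/3$. Two tangents to the graph of $R(s,0)-z_0$ pass through $(\nu,\nu)$. One has slope $-2$ and touches at $s=1/\sqrt3$. A direct computation shows that the other touches at
$$
s_2=\frac{3-2\sqrt3\,z_0-2z_0^2}{\sqrt3\,(3+2z_0^2)}\in(0.12,\,0.127),
$$
and that, with $\rho=(3-2z_0^2)/(3+2z_0^2)\le5/7$,
$$
y_2:=R(s_2,0)-z_0-s_2=\rho z_0,\qquad \nu-s_2=z_0R(s_2,0)/\sqrt3 .
$$
Let
$$
A_0=2z_0^2-\tfrac23y_2^2,\qquad A_2=4y_2(\nu-s_2),\qquad
D(b)=12\int_{s_1}^{s_2}y\,ds-(A_0-A_2).
$$
Since $5/7<\sqrt6-\sqrt3$,
$$
A_0-A_2\ge2z_0^2\Big(1-\frac{\rho^2}3-\frac{2\rho}{\sqrt3}\Big)>0 .
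$$
So $D(b)\ge0$ implies $s_1<s_2$. The function $D$ is continuous, and $D(0)>12\cdot0.12\cdot\frac5{14}-\frac12>0$. For $b=0.065$, (i) gives $s_1>s_2$, hence $D(b)<0$. Let $b_*>0$ be the first zero of $D$.

\begin{definition}
For $0\le b\le b_*$ let $z_b$ be the profile on $[0,\nu]$ which coincides with $\bar z$ on $[0,s_2]$ and with its tangent at $s_2$ on $[s_2,\nu]$. Let $K_b=K(z_b)$ and $K_*=K_{b_*}$.
\end{definition}

For $b=0$ the curve $(s,s,R(s,0)-\frac12)$ is an arc of radius one centered at $(0,0,-\frac12)$. The point $(\nu,\nu,\nu)$ has distance one from the plane $\sum x_i=-\frac12$. So $K_0$ is Heil's body. Lemma \ref{volume}, with $s_2=\frac5{7\sqrt3}-\frac27$, gives $\vol K_0=0.29845\ldots$

\begin{lemma}\label{width}
$K_b\in\mathcal K$ for $0\le b\le b_*$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $u=(u_1,u_2,1)$ with $|u_1|,|u_2|\le1$. Let $\alpha=|u_1+u_2|$ and $\beta=|u_1-u_2|$. They lie in $[0,2]$, and $|u|^2=1+(\alpha^2+\beta^2)/2$. The body $K_b$ contains the points $(\pm s,\pm s,z_b(s))$ and $(\pm t,\mp t,-z_b(t))$. Hence
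$$
H_{K_b}(u)+H_{K_b}(-u)\ge\max_s\,(\alpha s+z_b(s))+\max_t\,(\beta t+z_b(t)).
$$
The right hand side does not increase when $z_b$ is replaced by $\bar z$. Indeed, if $\alpha\le-\bar z'(s_2)$, then $\alpha s+\bar z(s)$ has its maximum in $[0,s_2]$. If $-\bar z'(s_2)\le\alpha\le2$, then $\alpha s+\bar z(s)\le\alpha\nu+\nu$, because $\bar z$ lies below both tangents through $(\nu,\nu)$.

Take $s=\alpha/(2|u|)$ and $t=\beta/(2|u|)$. They lie in $[0,1/\sqrt3]$, and $R(s,t)=1/|u|$. By \eqref{rad} the sum is at least $\alpha s+\beta t+R(s,t)=|u|$.
\end{proof}

Fix $b\in[0,b_*]$, and with it $s_2$. For $\zeta$ continuous on $[0,s_2]$ let
$$
J(\zeta)=\Psi\big(\zeta(0),\zeta(s_2)-s_2\big)+6\int_0^{s_2}(\zeta(s)-s)^2ds,
$$
where
$$
\Psi(X,Y)=\frac23X^3+2Y^2\Big(\frac{\sqrt3-X}3-s_2\Big).
$$
By Lemma \ref{volume}, $J(z_b)=\vol K_b$.

\begin{lemma}\label{convex}
Let $1/2\le\zeta(0)\le0.51$ and $0\le\zeta(s_2)-s_2\le0.51$. Assume that $\zeta(s)+\zeta(t)\ge R(s,t)$ for $s,t\in[0,s_2]$. Then
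$$
J(\zeta)\ge\vol K_b+D(b)\,\big(z_0-\zeta(0)\big)+6\int_0^{s_2}(\zeta-z_b)^2ds .
$$
\end{lemma}

\begin{proof}
On $[1/2,0.51]\times[0,0.51]$ one has $\Psi_{XX}\ge2$, $\Psi_{YY}\ge1$ and $|\Psi_{XY}|\le0.7$. So $\Psi$ is convex there. Its gradient at $(z_0,y_2)$ is $(A_0,A_2)$. With $\delta=\zeta-z_b$,
$$
J(\zeta)-J(z_b)\ge A_0\delta(0)+A_2\delta(s_2)+12\int_0^{s_2}y\,\delta\,ds+6\int_0^{s_2}\delta^2ds .
$$
By the definition of $D$ and by (i), the sum of the first three terms is
$$
-D(b)\delta(0)+A_2\big(\delta(0)+\delta(s_2)\big)+12\int_{s_1}^{s_2}(\delta(0)+\delta)\,y\,ds+6\int_0^{s_1}(\delta+\delta\circ\psi)\,y\,ds .
$$
The equality case of \eqref{rad} gives $\delta(s)+\delta(\psi(s))\ge0$ on $[0,s_2]$. Since $\psi=0$ on $[s_1,s_2]$, the last three terms are nonnegative.
\end{proof}

\begin{theorem}\label{false}
For $0<b\le b_*$ the body $K_b$ has minimal width at least one and $\vol K_b<\vol K_0$. Moreover $K_b\to K_0$ as $b\to0$. Thus Heil's body is not a local minimizer of \eqref{P} for the Hausdorff distance.
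\end{theorem}

\begin{proof}
Let $\zeta$ be the profile of $K_0$. By \eqref{rad} for $b=0$, it satisfies the assumptions of Lemma \ref{convex}. Beyond $s_2$ the concave function $\zeta(s)-s$ lies above its chord, so Lemma \ref{volume} gives $\vol K_0\ge J(\zeta)$. Now $D(b)\ge0$, and $z_0>1/2=\zeta(0)$ by (iii); in particular $\zeta\ne z_b$. Lemma \ref{convex} gives $J(\zeta)>\vol K_b$. The other statements follow from Lemma \ref{width} and from the continuous dependence on $b$.
\end{proof}

The body $K_*$ cannot be improved without breaking its symmetry.

\begin{theorem}\label{main}
Let $K\in\mathcal K$ be invariant under $G$. Then $\vol K\ge\vol K_*$, with equality if and only if $K=K_*$ or $K=-K_*$.
\end{theorem}

\begin{proof}
It can be assumed that $\vol K\le\vol K_*$. Then $\vol K<0.2985$, by Theorem \ref{false}. Let $H=H_K$, $p=H(1,1,1)$ and $q=H(-1,-1,-1)=H(1,-1,1)$, so that $p+q\ge\sqrt3$. Averaging over subgroups of $G$ shows that $K$ contains the origin and the points
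$$
\tfrac p3(1,1,1),\qquad\tfrac q3(1,-1,1),\qquad(0,0,H(e_3)),
$$
where $H(e_3)\ge1/2$.

The cone $N=\{x_3\ge x_1\ge|x_2|\}$ is a fundamental chamber of the reflection group $G$. So for $u\in N$ the value $H(u)$ is attained on $K\cap N$. Let $\theta=2/5$ and, for $-q/3\le s\le p/3$,
$$
\zeta(s)=\max\{x_3+\theta(x_1-x_2):\ x\in K\cap N,\ x_2=s\},\qquad v(s)=\zeta(s)-s .
$$
The function $\zeta$ is concave. It is nonincreasing for $s\ge0$, because with $x$ the body $K$ contains the segment from $x$ to $(-x_2,-x_1,x_3)$. With $v_0=v(0)$, one has $1/2\le v_0\le q$ and $0\le v\le v_0$ on $[0,p/3]$.

\emph{Step 1. A lower bound for the volume.} For $0\le s\le p/3$ let
$$
\Sigma_s=\{(x_1-s,x_3-s):\ x\in K,\ x_2=s,\ x_1\ge s,\ x_3\ge s\}.
$$
Let $(s+X,s,s+Y)$ realize $\zeta(s)$, so that $0\le X\le Y$ and $v(s)=Y+\theta X$. The points $(s+X/2,s+X/2,s+Y)$ and $(0,0,s+Y)$ are averages of points of its orbit. Hence $(s,s,s+Y)\in K$. So $\Sigma_s$ contains $(0,0)$, $(0,Y)$, $(X,Y)$, $(Y,X)$ and $(Y,0)$. Since $2\theta+\theta^2=24/25$, its area satisfies
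\begin{equation}\label{slice}
2|\Sigma_s|\ge Y^2+2XY-X^2\ge Y^2+XY\ge v(s)^2+XY/25 .
\end{equation}
The part of $K$ in the even octants has volume $12\int_0^{p/3}|\Sigma_s|\,ds$. In each odd octant $K$ contains three nonoverlapping pyramids of height $q/3$, with bases congruent to $\Sigma_0$. Thus
\begin{equation}\label{low}
\vol K\ge\frac23\,q\,v_0^2+6\int_0^{p/3}v^2ds .
\end{equation}
Since $v$ is concave, $\vol K\ge\frac23(p+q)v_0^2$. Hence $v_0<0.51$.

\emph{Step 2. The slope of $\zeta$.} The vector $(\theta,0,1)\in N$ is $G$-equivalent to its opposite. So
$$
\max_s\,(\zeta(s)+\theta s)=H(\theta,0,1)\ge\tfrac12\sqrt{1+\theta^2}>0.538 .
$$
Let the maximum be attained at $\hat s$. The body $-K$ is the image of $K$ under $x_2\mapsto-x_2$. Replacing $K$ by $-K$ if necessary, it can be assumed that $\hat s\ge0$.

Suppose that $\hat s\le0.127$, and let $\hat v=v(\hat s)\ge0.538-1.4\,\hat s$. In \eqref{low}, bound $v$ by its chords on $[0,\hat s]$ and $[\hat s,p/3]$. Since $q\ge1/2$ and $v_0\ge\max\{1/2,\hat v\}$,
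\begin{align*}
\vol K&\ge\tfrac23qv_0^2+\tfrac23p\,\hat v^2+2\hat s\,v_0(v_0+\hat v)\\
&\ge\tfrac1{12}+\tfrac23\big(\sqrt3-\tfrac12\big)\hat v^2+\hat s\big(\tfrac12+\hat v\big)\\
&\ge0.3209-0.199\,\hat s+0.209\,\hat s^2>0.2989 .
\end{align*}
This is a contradiction. From now on let $b=b_*$. Then $s_2<\hat s\le p/3$, and the right derivative of $\zeta$ lies in $[-\theta,0]$ at every point of $[0,s_2]$.

\emph{Step 3. The width condition.} Let $s,t\in[0,s_2]$, and let $-\alpha$, $-\beta$ be the right derivatives of $\zeta$ at $s$, $t$. Let $u=(\frac{\alpha+\beta}2,\frac{\alpha-\beta}2,1)\in N$. Since $u_1\le\theta$, every $x\in K\cap N$ satisfies
$$
\langle u,x\rangle=x_3+u_1(x_1-x_2)+\alpha x_2\le\zeta(x_2)+\alpha x_2\le\zeta(s)+\alpha s .
$$
So $H(u)\le\zeta(s)+\alpha s$. The vector $-u$ is $G$-equivalent to $(u_1,-u_2,1)$, hence in the same way $H(-u)\le\zeta(t)+\beta t$. By the Cauchy--Schwarz inequality $|u|\ge\alpha s+\beta t+R(s,t)$. Since $K\in\mathcal K$, it follows that
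$$
\zeta(s)+\zeta(t)\ge R(s,t).
$$

\emph{Step 4. Conclusion.} Let $v_2=v(s_2)<v_0$. In \eqref{low}, bound $v$ by its chord on $[s_2,p/3]$. This gives
$$
\vol K\ge J(\zeta)+\tfrac23(q-v_0)(v_0^2-v_2^2)+\tfrac23(p+q-\sqrt3)\,v_2^2\ge J(\zeta).
$$
By Steps 1 and 3, Lemma \ref{convex} applies. Since $D(b_*)=0$, it gives $\vol K\ge\vol K_*$.

If equality holds, then $\zeta=z_{b_*}$ on $[0,s_2]$, $q=z_0$ and $p=3\nu$. By \eqref{slice}, $X=0$ for almost every $s\in[0,s_2]$. So $K$ contains $(\nu,\nu,\nu)$ and the points $(s,s,z_{b_*}(s))$, $0\le s\le s_2$. Hence $K\supset K_*$, and the two bodies coincide.
\end{proof}

A rough numerical evaluation, not used in the proofs, gives $b_*\approx0.057$ and $\vol K_0-\vol K_*\approx2\cdot10^{-6}$. A difference of this size would be hard to detect by numerical shape optimization.

Theorem \ref{main} does not solve \eqref{P}, since bodies with fewer symmetries are not covered. On $S^3$, Theorems \ref{blow} and \ref{sphere} show that symmetric sets built with the same kind of pairing are optimal to first order near $w=\pi/2$, among all competitors. This suggests that $K_*$ is the solution of P\'al's problem.

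\begin{thebibliography}{99}
\bibitem{Bezdek} K. Bezdek, Illuminating spindle convex bodies and minimizing the volume of spherical sets of constant width, \emph{Discrete Comput. Geom.} 47 (2012); arXiv:1102.1194.
\bibitem{BB} K. Bezdek, G. Blekherman, Danzer--Gr\"unbaum's theorem revisited, \emph{Period. Math. Hungar.} 39 (1999), 7--15.
\bibitem{CCG} S. Campi, A. Colesanti, P. Gronchi, Minimum problems for volumes of convex bodies, in \emph{Partial Differential Equations and Applications}, Dekker, 1996, 43--55.
\bibitem{HPS} A. Hall, A. Prymak, C. Sujsuntinukul, Exponential bounds for the spherical Blaschke--Lebesgue problem, arXiv:2606.30960.
\bibitem{Heil} E. Heil, Kleinste konvexe K\"orper gegebener Dicke, Preprint 453, TH Darmstadt, 1978.
\bibitem{KR} J. Kim, S. Reisner, Local minimality of the volume-product at the simplex, \emph{Mathematika} 57 (2011), 121--134.
\bibitem{LMV} M. Longinetti, P. Manselli, A. Venturi, On variational problems related to steepest descent curves and self dual convex sets on the sphere, arXiv:1309.0976.
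\bibitem{Oudet} \'E. Oudet, Shape optimization under width constraint, \emph{Discrete Comput. Geom.} 49 (2013), 411--428.
\bibitem{Pal} J. P\'al, Ein Minimumproblem f\"ur Ovale, \emph{Math. Ann.} 83 (1921), 311--319.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Santalo} L. A. Santal\'o, \emph{Integral Geometry and Geometric Probability}, Addison-Wesley, 1976.
\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.
\end{thebibliography}

\end{document}
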